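# High-dimensional Two-sample Precision Matrices Test: The Price of Tuning over All $(s_0,p)$-Norms

Claude

*Autonomous unpublished manuscript*

Adaptive tests for the equality of two precision matrices take the smallest $P$-value among several $(s_0,p)$-norms of a vector of $D$ standardized differences. Their theory allows only a fixed number of pairs $(s_0,p)$. In this paper we ask what it costs to use all of them. For a Gaussian vector with an arbitrary correlation matrix, we prove that the smallest $P$-value over all $s_0$ and all $p\in[1,\infty]$ is at least $(\log D)^{-2-o(1)}$ with probability tending to one. For independent coordinates it is at most $(\log D)^{-1+o(1)}$. When the retained coordinates are chosen by a threshold instead of by their number, the worst-case exponent is exactly $1$. This is a law of the iterated logarithm with the classical constant, valid under any correlation. As a consequence, a polylogarithmic number of bootstrap samples is sufficient for the fully tuned test, and in general necessary.

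## 1 Introduction

A Gaussian graphical model encodes conditional dependence in its precision matrix, so the comparison of two networks on $d$ nodes usually starts with a test of
$$
\mathbf H_0:\ \Omega_1=\Omega_2. \tag{1.1}
$$
Xia, Cai and Cai [17] form a standardized difference for each pair of nodes and use the largest one. Zhang, He, Zhou and Zhang [20] collect the $D=d(d-1)/2$ off-diagonal differences in a vector and use its $(s_0,p)$-norm. This norm, introduced in [22], is the $\ell_p$ norm of the $s_0$ entries of largest magnitude. Since the best pair is unknown, their data analysis minimizes the bootstrap $P$-value over a list of values of $s_0$ and a list of values of $p$. Their theory requires both lists to have fixed length.

We ask how many effectively different tests there are among *all* the $(s_0,p)$-norms. In other words, how small is the smallest $P$-value under the null hypothesis if every pair is tried?

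Bonferroni's inequality charges a factor $D$ for $s_0$ and gives nothing for a continuum of $p$. Direct discretization does not help much. The relative fluctuations of a norm can be as small as $s_0^{-1/2}$, so a grid on which neighbouring norms agree up to their fluctuations has polynomial size. Weak dependence cannot be assumed either. The correlation matrix of the multiplier bootstrap has rank at most the total sample size, which is typically far below $D$.

Earlier work falls mainly into two groups. The first combines a short list of norms. Finite lists are treated in [18, 20, 22]. Ma, Feng and Wang [11] combine a geometric grid of values of $s_0$, with theory under mixing and bounded eigenvalues. Kock and Preinerstorfer [10] construct a test whose consistency set contains that of every $\ell_p$ test, for independent errors. The second group optimizes over all truncation points, an idea also used for rank truncated products [19]. For independent coordinates, iterated logarithm laws for such statistics are classical [6, 8]. They underlie higher criticism [4] and the exact Berk–Jones test [12], and are the closest precedents of our results. Maxima over thresholds under mixing are studied in [21], and higher criticism under particular forms of strong dependence in [7]. Recently Jin, Ke and Wang [9] used the Gaussian correlation inequality to bound the size of several tests under arbitrary correlation, and noted that higher criticism is hard to analyze in that setting. To our knowledge, no bound better than Bonferroni's was available for our question under arbitrary correlation.

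In this paper we show that the price of full tuning is at most $(\log D)^{2+o(1)}$ for every correlation matrix. For the thresholded version of the statistics we find the exact worst-case price, $(\log D)^{1+o(1)}$. Section 2 gives the notation and setting, and Section 3 defines the tests. Section 4 states the results and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Background

### 2.1 Notation

For $x\in\mathbb R^D$, let $x_{[1]}\ge\dots\ge x_{[D]}$ be the ordered absolute values of its entries. Writing $s$ for $s_0$, we set
$$
\|x\|_{(s,p)}=\Big(\sum_{j\le s}x_{[j]}^p\Big)^{1/p},\qquad \|x\|_{(s,\infty)}=\|x\|_\infty .
$$
We assume $D\ge3$ and put $L=\log D$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$, and $z_t=\bar\Phi^{-1}(t)$. The letters $c,C$ denote positive absolute constants, and $C_\eta$ depends only on $\eta$. Their values may change from line to line.

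### 2.2 General Setup

Let $W\in\mathbb R^D$ be the vector of standardized differences in [20]. Under (1.1) it is approximated there by $G\sim N(0,R)$, where the correlation matrix $R$ depends on the common precision matrix. A diagonal precision matrix gives $R=I$.

Given the data, the multiplier bootstrap samples $W^1,\dots,W^B$ are linear in the Gaussian multipliers. We divide each coordinate by its conditional standard deviation, assumed nonzero. The samples are then exactly independent $N(0,\widehat R)$ vectors, with a data-dependent correlation matrix $\widehat R$.

## 3 Methodology

### 3.1 The $(s_0,p)$-norm based and thresholded statistics

The $P$-value of one norm and the fully tuned statistic are
$$
P_{s,p}(x)=\mathbb P\big(\|G\|_{(s,p)}\ge\|x\|_{(s,p)}\big),\qquad P_*(x)=\inf_{1\le s\le D,\ 1\le p\le\infty}P_{s,p}(x).
$$
One may instead retain the coordinates above a threshold $u$. Define
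$$
S_{u,p}(x)=\sum_{i=1}^D(|x_i|^p-u^p)_+,\qquad Q_{u,p}(x)=\mathbb P\big(S_{u,p}(G)\ge S_{u,p}(x)\big),
$$
and let $Q_*(x)$ be the infimum of $Q_{u,p}(x)$ over $u\ge0$ and $1\le p<\infty$. The two families are linked by the standard identity [14]
$$
\|x\|_{(s,p)}^p=\min_{u\ge0}\{su^p+S_{u,p}(x)\}. \tag{3.1}
$$
The minimizer depends on $x$, but the $P$-values can still be compared pointwise.

**Proposition 3.1.** For every $R$ and every $x$, we have $P_*(x)\le Q_*(x)\le2\sqrt{P_*(x)}$.

### 3.2 Fully tuned combined test

Let $t^P_\alpha(R)=\sup\{t:\mathbb P(P_*(G)<t)\le\alpha\}$. The test that rejects when $P_*<t_\alpha^P(R)$ has level $\alpha$ in the Gaussian model. Define $t^Q_\alpha(R)$ in the same way from $Q_*$.

In practice the calibration uses the low-cost bootstrap of [20, 22], here applied to all pairs:
$$
N_{\rm ad}=\min_{s,p}\frac{\#\{b:\|W^b\|_{(s,p)}>\|W\|_{(s,p)}\}}{B+1},\qquad
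N^b_{\rm ad}=\min_{s,p}\frac{\#\{b':\|W^{b'}\|_{(s,p)}>\|W^b\|_{(s,p)}\}}{B}.
$$
The test rejects when
$$
\widehat P_{\rm ad}=\frac{1+\#\{b:N^b_{\rm ad}\le N_{\rm ad}\}}{B+1}\le\alpha .
$$

## 4 Theoretical properties

### 4.1 Assumptions

**(A)** $G\sim N(0,R)$, where $R$ is positive semidefinite with unit diagonal.

**(B)** Given the data, $W^1,\dots,W^B$ are independent $N(0,\widehat R)$ vectors, where $\widehat R$ has unit diagonal.

Neither assumption restricts the rank, the eigenvalues or the size of the correlations. Assumption (B) holds by construction for every sample size and dimension.

### 4.2 Theoretical analysis

Our main result bounds the null distribution of the smallest $P$-value uniformly in $R$.

**Theorem 4.1.** Suppose (A) holds. For all $\eta\in(0,1/2)$ and $t>0$,
$$
\mathbb P\big(Q_*(G)\le t\big)\le C_\eta(\log D)^{1+\eta}\,t^{1-\eta}, \tag{4.1}
$$
$$
\mathbb P\big(P_*(G)\le t\big)\le C_\eta(\log D)^{1+\eta}\,t^{1/2-\eta}. \tag{4.2}
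$$

The next theorem shows that the power of $\log D$ in (4.1) cannot be lowered. It also shows that the conclusion fails if the powers $|x|^p$ are replaced by arbitrary convex scores.

**Theorem 4.2.** Let $R=I$ and $D\to\infty$.

**(a)** If $t_D\log D/\log\log D\to\infty$, then $\mathbb P(P_*(G)\le Q_*(G)\le t_D)\to1$.

**(b)** With probability tending to one, the smallest $P$-value of the statistics $\sum_i\psi(|G_i|)$, over all convex nondecreasing $\psi$, is at most $\exp(-c\log D/\log\log D)$.

The two theorems immediately give the worst-case critical levels.

**Corollary 4.3.** For fixed $\alpha\in(0,1)$, as $D\to\infty$,
$$
\inf_Rt^Q_\alpha(R)=(\log D)^{-1+o(1)},\qquad
(\log D)^{-2-o(1)}\le\inf_Rt^P_\alpha(R)\le(\log D)^{-1+o(1)}.
$$

On the normal scale, uniformly in $R$,
$$
\bar\Phi^{-1}(Q_*(G))\le(1+o_p(1))\sqrt{2\log\log D},
$$
with equality for $R=I$. In this sense independence is the worst case. For the norms, the worst-case constant in front of $\sqrt{\log\log D}$ lies between $\sqrt2$ and $2$.

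Corollary 4.3 also gives a power guarantee against every alternative. The fully tuned test at level $\alpha$ rejects whenever any single $(s_0,p)$-norm test rejects at level $(\log D)^{-2-o(1)}$. The following theorem is the corresponding statement for the bootstrap procedure with finite $B$.

**Theorem 4.4.** Suppose (B) holds, and compute $P_*$ with $R=\widehat R$.

**(a)** For all data, all $B\ge1$ and all $\eta\in(0,1/2)$,
$$
\mathbb E\big[\widehat P_{\rm ad}\mid\text{data}\big]\le C_\eta(\log D)^{1+\eta}\Big(P_*(W)+\frac{\log(BD)}{B}\Big)^{1/2-\eta}.
$$

**(b)** If $\widehat R=I$ and $B=o(\log D/\log\log D)$, then $\inf_W\widehat P_{\rm ad}\to1$ in probability.

Thus, for any $\epsilon>0$, taking $B\ge(\log D)^{3+\epsilon}$ makes $\widehat P_{\rm ad}$ tend to zero whenever one norm has a $P$-value below $(\log D)^{-2-\epsilon}$. With $B\le(\log D)^{1-\epsilon}$, the test can be powerless however strong the signal is. The upper bounds in Theorems 4.1 and 4.4 also hold for any subset of the pairs.

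The proof of Theorem 4.1 rests on a local description of the process $u\mapsto S_{u,1}(G)$. On an interval of length about $L^{-1/2}$, it is a four-dimensional process plus a Hölder remainder. The size of the remainder is governed by the correlations among the coordinates that fall near the interval. The same quantity is a lower bound for the fluctuation of the statistic itself. Hence each of about $L$ intervals contains few different tests.

## 5 Discussion

We have shown that the lists of values of $s_0$ and $p$ can be as long as one likes, at a polylogarithmic cost in level and in bootstrap samples, whatever the correlation.

The exponent is exact for the thresholded statistics but not for the norms. The gap between $1$ and $2$ comes entirely from the square root in Proposition 3.1, and we do not know the true exponent. The constants are not explicit, so the bounds justify bootstrap calibration and do not replace it. Finally, Theorem 4.4 applies to the actual data, but the size of the test under (1.1) also depends on the normal approximation of $W$. We have not extended that approximation.

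# APPENDIX SECTION

## A Technical lemmas

Write $G_i=\langle a_i,g\rangle$, where $g\sim N(0,I_D)$ and the $a_i$ are unit vectors. Random variables are regarded as functions of $g$. For a convex function $X$ and $t<1/2$, set
$$
q_X(z)=\min\{r:\mathbb P(X>r)\le\bar\Phi(z)\},\qquad m(X)=q_X(0),\qquad\sigma_t(X)=q_X(z_t)-m(X).
$$
We measure fluctuations by quantiles because variances can be dominated by rare events. We call $X_1$ a *summand* of $X$ if both $X_1$ and $X-X_1$ are convex and even. For an event $\mathcal G$, we use the seminorm $\operatorname{osc}_{\mathcal G}X=\sup_{\mathcal G}X-\inf_{\mathcal G}X$.

We use the following known results.

**(F1)** (Ehrhard [5]; the use for lower tails is as in [15].) If $X$ is convex, so is $q_X$. Hence, for $0\le\theta\le1$ and $y\ge0$,
$$
\mathbb P\big(X>m(X)+\theta\sigma_t(X)\big)\le\bar\Phi(\theta z_t),\qquad
\mathbb P\big(X<m(X)-y\sigma_t(X)\big)\le\bar\Phi(yz_t).
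$$

**(F2)** (Royen [16].) Origin-symmetric convex sets satisfy $\mathbb P(g\in A\cap A')\ge\mathbb P(g\in A)\mathbb P(g\in A')$. The same inequality follows for their complements.

**(F3)** (Meyer's inequality; see [13, Section 1.5].) For a Lipschitz map $V:\mathbb R^D\to\mathbb R^{k\times D}$, let $\delta V=Vg-\operatorname{div}V$, with the divergence taken row by row. For $1<r<\infty$,
$$
\|\delta V\|_{L^r}\le C_r\big(\|V\|_{L^r}+\|\nabla V\|_{L^r}\big).
$$
Tensors carry the Hilbert–Schmidt norm, and $C_r$ does not depend on $k$ or $D$.

**(F4)** (Nazarov; see [3].) $\mathbb P(r<\|G\|_\infty\le r+x)\le x(\sqrt{2\log2D}+2)$ for all $r$ and all $x\ge0$.

**Lemma A.1.** Let $X$ be convex and even, let $t<1/4$, and put $\sigma=\sigma_t(X)$.

(a) If $X_1$ is a summand of $X$, then $\sigma_{2t}(X_1)\le2\sigma$. Moreover, for $y\ge0$,
$$
\mathbb P\big(|X-m(X)|\le\sigma,\ |X_1-m(X_1)|>(2+2y)\sigma\big)\le2\bar\Phi(yz_{2t}).
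$$

(b) If $X(0)=0$, then $\sigma\ge c\,q_X(z_t)/\sqrt D$.

**Lemma A.2.** Let $\{X_a\}$ be convex functions with $\sigma_t(X_a)=1$, let $z_t\ge2$, and let $\mathbb P(\mathcal G)\ge3/4$. Suppose the family splits into $N$ classes of $\operatorname{osc}_{\mathcal G}$-diameter at most $\gamma\le1/2$. Then
$$
\mathbb P\Big(\mathcal G\cap\bigcup_a\{X_a>m(X_a)+1\}\Big)\le N\,\bar\Phi\big((1-\gamma)z_t-1\big).
$$

For the remaining lemmas and the proof of Theorem 4.1, fix $\eta\in(0,1/100)$ and let $t$ be sufficiently small in terms of $\eta$. Put
$$
U=\sqrt{2\log(D/t)},\qquad w=\frac1{24U},\qquad K=t^{-\eta},\qquad\sigma=\sigma_t .
$$
Let $v_*=q_{\|G\|_\infty}(z_{2t})$. Then $\mathbb P(\|G\|_\infty>v_*)=2t$ and $1\le v_*\le U$. Call an event *good* if its complement has probability at most $C_\eta t$.

Write $S_v=S_{v,1}(G)$ and $X_\mu=\int S_v\,\mu(dv)$ for a positive measure $\mu$. Then $S_{u,p}(G)=X_{\mu_{u,p}}$, where
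$$
\mu_{u,p}([0,v])=pv^{p-1}1\{v\ge u\}.
$$
If $\mu\le\mu'$, then $X_\mu$ is a summand of $X_{\mu'}$. If $\mu$ is supported in $[0,v_*]$, Lemma A.1(b) gives
$$
\sigma(X_\mu)\ge c\,\mu([0,v_*])\,q_{S_{v_*}}(z_t)/\sqrt D,\qquad\text{where }q_{S_{v_*}}(z_t)>0. \tag{A.1}
$$

For $b\in[0,\infty)^D$, let $\|b\|_R^2=\sum_{i,j}R_{ij}^2b_ib_j$. If $|b_i'|\le b_i$ for all $i$, then
$$
\Big|\sum_ib_i'a_i^{\otimes k}\Big|^2=\sum_{i,j}R_{ij}^kb_i'b_j'\le\|b\|_R^2\qquad(k\ge2). \tag{A.2}
$$
In Lemmas A.3–A.5, $I=[a,a+w]$ with $0\le a\le U$, and
$$
h_I=\big\|\big(1\{\operatorname{dist}(|G_i|,I)\le2w\}\big)_{i\le D}\big\|_R .
$$
The next two lemmas bound fluctuations from below and from above by this one quantity.

**Lemma A.3.** For every finite positive measure $\mu$ on $I$, we have $\mathbb P\big(w\mu(I)h_I>\sigma(X_\mu)\big)\le Ct$.

**Lemma A.4.** Let $f$ be even, with $|f|\le1$ and $f(x)=0$ for $|x|\notin I$. Suppose $\int_If\phi=\int_Ixf\phi=0$. Then, for $H\ge0$ and $r\ge2$,
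$$
\Big\|1\{h_I\le H\}\sum_if(G_i)\Big\|_{L^r}\le C_rH .
$$

Together they control the dependence on the threshold.

**Lemma A.5.** (a) Let $b\in I$ with $0<b\le v_*$. Let $\mathcal M$ consist of the positive multiples of the restrictions of $\mu_{u,p}$ to $[u,b]$, for $u\in[a,b]$ and $p\ge1$. There is a good event $\mathcal G$ such that $\{X_\mu:\mu\in\mathcal M,\ \sigma(X_\mu)\le2\}$ splits into at most $C_\eta K^9$ classes of $\operatorname{osc}_{\mathcal G}$-diameter at most $\eta$.

(b) Let $\nu$ be a finite measure on a subinterval of $I$ of length $\lambda w$, with density at least $1$ there. There is a good event $\mathcal G$ such that
$$
\operatorname{osc}_{\mathcal G}S_v\le CK\lambda^{-4}w^{-1}\sigma(X_\nu)\qquad\text{for all }v\in I.
$$

The last lemma controls the dependence on $p$. For $J=[v_J,v_Je^{\ell_J}]$ with $v_J,\ell_J>0$, put
$$
Y_{J,p}=\int_JS_v\,(v/v_J)^{p-2}\,dv .
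$$

**Lemma A.6.** For each $J$ and $p_0$ there is a good event $\mathcal G$ such that, for all $p,p'\in[p_0,p_0+1/\ell_J]$,
$$
\operatorname{osc}_{\mathcal G}Y_{J,p}\le C\sigma(Y_{J,p_0}),\qquad
\operatorname{osc}_{\mathcal G}(Y_{J,p}-Y_{J,p'})\le C\ell_J|p-p'|\,\sigma(Y_{J,p_0}).
$$

## B Proof of Theorems

### B.1 Proof of Proposition 3.1

If $S_{u,p}(x)=0$, then $Q_{u,p}(x)=1$. Otherwise let $s=\#\{i:|x_i|>u\}$. The inequality $\|y\|_{(s,p)}^p\le su^p+S_{u,p}(y)$ holds for all $y$, with equality at $x$. Hence $P_{s,p}(x)\le Q_{u,p}(x)$, which proves the first inequality.

For the second, we may assume $x\ne0$. Fix $s$, $p<\infty$ and $0<\kappa<\|x\|_{(s,p)}^p$, and put $\pi=\mathbb P(\|G\|_{(s,p)}^p>\kappa)>0$. The function
$$
F(v,y)=sv+\sum_i(|y_i|^p-v)_+
$$
is jointly convex and even in $y$. So the sets
$$
A_v=\Big\{y:\min_{0\le r\le v}F(r,y)\le\kappa\Big\},\qquad A_v'=\Big\{y:\min_{r\ge v}F(r,y)\le\kappa\Big\}
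$$
are closed, convex and symmetric. By (3.1), their union is $\{\|y\|_{(s,p)}^p\le\kappa\}$. By convexity in $v$, their intersection is $\{F(v,y)\le\kappa\}$.

Let $\beta(v)=\mathbb P(G\notin A_v)$ and $\beta'(v)=\mathbb P(G\notin A_v')$. By (F2), $\beta(v)\beta'(v)\le\pi$. The function $\beta$ is nonincreasing and right-continuous, and equals $\pi$ for large $v$. The function $\beta'$ is nondecreasing and left-continuous, with $\beta'(0)=\pi$. At $v=\inf\{r\ge0:\beta(r)\le\sqrt\pi\}$, both are therefore at most $\sqrt\pi$.

Thus $\mathbb P(F(v,G)>\kappa)\le2\sqrt\pi$, while $F(v,x)>\kappa$. This gives $Q_{v^{1/p},p}(x)\le2\sqrt\pi$. Letting $\kappa\uparrow\|x\|_{(s,p)}^p$ yields $Q_*(x)\le2\sqrt{P_{s,p}(x)}$. For $p=\infty$, use $Q_{u,1}(x)\le\mathbb P(\|G\|_\infty>u)$ and let $u\uparrow\|x\|_\infty$. ∎

### B.2 Proof of Theorem 4.1

By Proposition 3.1 it suffices to prove (4.1). We may assume that $\eta$ and $t$ are small. Let
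$$
\tau_{u,p}=\sigma_{t/2}(S_{u,p}),\qquad\mathcal F_{u,p}=\{S_{u,p}>m(S_{u,p})+\tau_{u,p}\}.
$$
Then $\{Q_*(G)\le t/3\}\subset\bigcup_{u,p}\mathcal F_{u,p}$. By the definition of $v_*$,
$$
m(S_{u,p})+\tau_{u,p}\ge(v_*^p-u^p)_+. \tag{B.1}
$$

**Step (i): large $u$ and large $p$.** If $u\ge v_*$, then $\mathcal F_{u,p}$ implies $\|G\|_\infty>v_*$. If $u<v_*$ and $p>U^5$, then $\mathcal F_{u,p}$ and (B.1) imply $D\|G\|_\infty^p>v_*^p$. In both cases $\|G\|_\infty>v_*-U^{-2}$.

By (F4), $\sigma_{2t}(\|G\|_\infty)\ge c/U\ge U^{-2}/\eta$. By (F1), the union of all these events has probability at most $\bar\Phi((1-\eta)z_{2t})\le C_\eta t^{1-3\eta}$.

**Step (ii): cells.** Fix a power of two $p_1\in[1,U^5]$, and consider $p\in[p_1,2p_1]$ and $u<v_*$. Put
$$
\Delta=\min\Big\{\frac w{2U},\frac1{p_1}\Big\},\qquad
M=\Big\lceil\frac1\Delta\min\Big\{\log\frac{2U}w,\frac{2U^2}{p_1}\Big\}\Big\rceil\le CU^2\log U .
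$$
Let $v_k=v_*e^{(k-M)\Delta}$, and define the cells $I_0=[0,v_0]$ and $I_k=[v_{k-1},v_k]$ for $1\le k\le M$. For $k\ge1$, we have $cU^{-7}\le|I_k|\le w/2$.

Let $u\in I_j$ and $\tau=\tau_{u,p}$. By (B.1) and Lemma A.1(b), $\tau>0$. On $\{\|G\|_\infty\le v_*\}$,
$$
S_{u,p}=S^{\rm loc}+\sum_{k>j}p(p-1)v_{k-1}^{p-2}\,Y_{I_k,p},\qquad S^{\rm loc}=\int_{[u,v_j]}S_v\,\mu_{u,p}(dv). \tag{B.2}
$$
Each term is a summand of $S_{u,p}$. In particular, $\sigma(S^{\rm loc}/\tau)\le2$.

The cell $I_0$ may be longer than $w/2$, but then $(v_0/v_*)^p\le e^{-2U^2}$. In that case, for $j=0$ and $\|G\|_\infty\le v_*$,
$$
0\le S^{\rm loc}\le pv_0^{p-1}Dv_*\le CDU^7e^{-2U^2}v_*^p .
$$
Also $\tau\ge cv_*^p/\sqrt D$, by (B.1) and Lemma A.1(b). Since $D\le e^{U^2/2}$, we get $S^{\rm loc}\le\eta\tau$. We treat this term as an error.

Let $\mathcal G$ be the intersection of the following good events:

- the event $\{\|G\|_\infty\le v_*\}$;
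- for each cell $I_j$ of length at most $w/2$, the event of Lemma A.5(a) with $[a,b]=I_j$;
- for each such cell, if $p_1\ge2$ and $j<M$, the event of Lemma A.5(b) with $a=\min I_j$ and $X_\nu=Y_{I_{j+1},p_1}$;
- the events of Lemma A.6 for a deterministic list of pairs $(J,p_0)$.

The list contains $(I_k,p_1)$ for all $k\ge1$, and is completed in the next step.

**Step (iii): few intervals are needed.** We replace the sum in (B.2) by an integral over one interval $J$, with $(J,p_0)$ in the list and $p\in[p_0,p_0+1/\ell_J]$. If $j=M$, the sum is empty. If $p_1=1$, take $J=[v_j,v_*]$. Then $\ell_J\le C\log U$, so $C\log U$ values of $p_0$ suffice for each $j$.

Now let $p_1\ge2$ and $j<M$. Define
$$
\omega_k(p)=p(p-1)v_{k-1}^{p-2}\,\sigma(Y_{I_k,p_1}),
$$
which is positive by (A.1). For $k>j$, Lemma A.1(a) gives $\omega_k(p)\le2\tau$. Since $p-p_1\le1/\Delta$, Lemma A.6 bounds the oscillation of the $k$th term of (B.2) by $C\omega_k(p)$. If $|I_j|\le w/2$, Lemma A.5(b) with $\lambda\ge cU^{-6}$ gives
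$$
\operatorname{osc}_{\mathcal G}S^{\rm loc}\le pv_j^{p-1}\,CKU^{25}\sigma(Y_{I_{j+1},p_1})\le CKU^{26}\omega_{j+1}(p). \tag{B.3}
$$

Put $\Lambda=KU^{27}$, and call $k>j$ *relevant* if $\omega_k(p)\ge\Lambda^{-1}\max_{k'>j}\omega_{k'}(p)$. The other terms of the sum have total oscillation at most $CM\tau/\Lambda\le\eta\tau$. If $j+1$ is not relevant, (B.3) also gives $\operatorname{osc}_{\mathcal G}S^{\rm loc}\le\eta\tau$.

Let $k_1$ and $k_2$ be the first and last relevant indices. Let $l\ge0$ be the least integer with $k_2-k_1<2^l$, and let $J$ be the union of the cells with $k_1\le k<k_1+2^l$ and $k\le M$. If $l=0$, the pair $(J,p_1)$ is already listed. If $l\ge1$, consider
$$
\Psi(p)=\max_{k_1+2^{l-1}\le k<k_1+2^l,\ k\le M}\ \log\frac{\omega_k(p)}{\omega_{k_1}(p)} .
$$
This function depends only on $(k_1,l)$, and it increases with slope at least $2^{l-1}\Delta\ge\ell_J/2$. Since $k_1$ and $k_2$ are relevant, $|\Psi(p)|\le\log\Lambda$. So $p$ lies in an interval of length at most $4\log\Lambda/\ell_J$ that is determined by $(k_1,l)$. Thus $C\log\Lambda$ values of $p_0$ suffice for each $(k_1,l)$.

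In all cases the list has at most $N_0=CM\log(2M)\log\Lambda$ members, and $\mathbb P(\mathcal G^c)\le C_\eta N_0t$.

**Step (iv): counting.** On $\mathcal G$, we have written $S_{u,p}/\tau$ as a sum of at most three pieces.

1. A term $\kappa Y_{J,p}$. Since $\kappa Y_{J,p_0}$ is a summand of $S_{u,p}/\tau$, we have $0\le\kappa\,\sigma(Y_{J,p_0})\le2$. By Lemma A.6, for each $(J,p_0)$ these terms fall into $C_\eta$ classes of diameter $\eta$.
2. The term $S^{\rm loc}/\tau$. It is kept only if $|I_j|\le w/2$ and either $j=M$ or $J$ starts at $v_j$. So $J$, or its absence, determines $j$. By Lemma A.5(a), these terms fall into $C_\eta K^9$ classes of diameter $\eta$.
3. An error with oscillation at most $2\eta$.

Hence the functions $S_{u,p}/\tau_{u,p}$ fall into $C_\eta N_0K^9$ classes of diameter $6\eta$. Lemma A.2 at level $t/2$ bounds the probability of the union of the corresponding events $\mathcal F_{u,p}$ by
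$$
4\,\mathbb P(\mathcal G^c)+C_\eta N_0K^9\,\bar\Phi\big((1-6\eta)z_{t/2}-1\big)\le C_\eta N_0\,t^{1-22\eta}.
$$
The factor $4$ covers the case $\mathbb P(\mathcal G)<3/4$.

Sum over the $C\log U$ values of $p_1$ and add the bound of Step (i). Since $U^2=2L+2\log(1/t)$,
$$
\mathbb P(Q_*(G)\le t/3)\le C_\eta U^2(\log U)^4\,t^{1-23\eta}\le C_\eta L^{1+\eta}\,t^{1-24\eta}.
$$
As $\eta$ is arbitrary, (4.1) follows. ∎

### B.3 Proof of Theorem 4.2

Let $M=\lfloor L/(100\log L)\rfloor$ and $u_k^2=20k\log L$ for $1\le k\le M$. Let $\xi_k$ be $S_{u_k,1}(G)$, standardized to mean zero and variance one, and let $\Gamma$ be the covariance matrix of $\xi$.

For standard normal $Z$, $u\ge1$ and $r=1,2,3$, we have $\mathbb E(|Z|-u)_+^r\asymp e^{-u^2/2}u^{-r-1}$. For $k<l$, the covariance of $(|Z|-u_k)_+$ and $(|Z|-u_l)_+$ lies between $0$ and $\mathbb E|Z|(|Z|-u_l)_+\le Ce^{-u_l^2/2}$. Therefore $\Gamma_{kl}\le CL^{3/2-5(l-k)}$ and $\|\Gamma-I\|_F\to0$. In particular, the total variation distance between $N(0,\Gamma)$ and $N(0,I_M)$ tends to zero.

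Write $\xi=D^{-1/2}\sum_i\zeta_i$, with i.i.d. centered vectors $\zeta_i$. The same moment formula gives $\mathbb E|\zeta_1|^3\le CM^{3/2}LD^{1/20}$. Bentkus's theorem [1] states that
$$
\sup_{A\text{ convex}}\big|\mathbb P(\xi\in A)-N(0,\Gamma)(A)\big|\le CM^{1/4}D^{-1/2}\,\mathbb E|\Gamma^{-1/2}\zeta_1|^3. \tag{B.4}
$$
The right side is $O(D^{-1/3})$.

(a) We may assume $t_D\le1$. Put $z=z_{t_D/2}$. By (B.4),
$$
\mathbb P\big(\max_k\xi_k\le z\big)\le(1-t_D/2)^M+o(1)\to0 .
$$
If $\xi_k>z$, then $Q_{u_k,1}(G)\le t_D/2+O(D^{-1/3})\le t_D$ for large $D$. Proposition 3.1 completes the proof.

(b) Let $\theta_k=(\xi_k)_+$ at the observed point. The set $\{\xi:|\xi_+|^2\le M/3\}$ is convex, so (B.4) gives $|\theta|^2>M/3$ with probability tending to one. For fixed $\theta$, the statistic $\sum_k\theta_k\xi_k$ equals $\sum_i\psi(|G_i|)$ up to a constant, with $\psi$ convex and nondecreasing. Its observed value is $|\theta|^2$. By (B.4), its $P$-value is at most $\bar\Phi(|\theta|/2)+O(D^{-1/3})\le e^{-cM}$. ∎

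### B.4 Proof of Theorem 4.4

(a) We condition on the data. Let $\mathcal C$ be the class of sets $\{x:\|x\|_{(s,p)}>r\}$, and fix $n$ points. For each $s$ and each pair $x,y$ of these points, $\|x\|_{(s,p)}^p-\|y\|_{(s,p)}^p$ is an exponential sum in $p$ with at most $2D$ terms. It either vanishes identically or has fewer than $2D$ zeros. So the norms induce at most $CD^2n^2$ weak orderings of the points, and $\mathcal C$ cuts out at most $\Pi(n)=CD^2n^3$ subsets.

Let $\mathbb P_B$ be the empirical measure of the bootstrap samples. The relative Vapnik–Chervonenkis inequalities [2, Theorem 5.1] imply that, with probability at least $1-2/B$, every $A\in\mathcal C$ satisfies
$$
\mathbb P(A)\le2\mathbb P_B(A)+e,\qquad\mathbb P_B(A)\le2\mathbb P(A)+e,\qquad e=\frac{4\log(4B\,\Pi(2B))}B .
$$
Here $e\le C\log(BD)/B$. Every norm of $W^b$ has a continuous law. So on this event $N_{\rm ad}\le2P_*(W)+e$ and $P_*(W^b)\le2N^b_{\rm ad}+e$. Hence
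$$
\mathbb E\widehat P_{\rm ad}\le3/B+\mathbb P\big(P_*(W^1)\le4P_*(W)+3e\big),
$$
and (4.2) gives the claim.

(b) Choose $t_D$ as in Theorem 4.2(a) with $Bt_D\to0$. With probability tending to one, some pair $(s,p)$ has $P_{s,p}(W^b)\le2t_D$. Given $W^b$, the probability that another sample exceeds it in this norm is at most $2Bt_D$. Thus $\mathbb P(N^b_{\rm ad}=0)\to1$, and the fraction of indices $b$ with $N^b_{\rm ad}=0$ tends to one in probability. All such indices are counted in $\widehat P_{\rm ad}$, whatever $W$ is. ∎

## C Proof of Lemmas

### C.1 Proof of Lemma A.1

(a) Put $X_2=X-X_1$, $m=m(X)$ and $m_j=m(X_j)$. By (F2), each of the events $\{X\le m_1+m_2\}$ and $\{X\ge m_1+m_2\}$ has probability at least $1/4$. By (F1), it follows that $|m_1+m_2-m|\le\sigma$. Using (F2) again,
$$
\tfrac12\mathbb P(X_1>m_1+2\sigma)\le\mathbb P(X_1>m_1+2\sigma,\ X_2\ge m_2)\le\mathbb P(X>m+\sigma)\le t .
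$$
So $\sigma_{2t}(X_1)\le2\sigma$, and likewise for $X_2$.

By (F1), outside an event of probability $2\bar\Phi(yz_{2t})$, both $X_j-m_j$ are at least $-2y\sigma$. If also $|X-m|\le\sigma$, their sum is at most $2\sigma$, so each is at most $(2+2y)\sigma$.

(b) For $\lambda=1+c/\sqrt D$, the laws of $g$ and $\lambda g$ differ by at most $1/4$ in total variation. Convexity gives $X(\lambda g)\ge\lambda X(g)$. With $q=q_X(z_t)$, we get $\mathbb P(X>q/\lambda)\le t+1/4\le1/2$. Hence $m(X)\le q/\lambda$. ∎

### C.2 Proof of Lemma A.2

Put $\xi_a=X_a-m(X_a)$ and $z=z_t$. Fix a member $b$ of each class, and let $a$ be in the same class. By (F1), the event $\mathcal G\cap\{\xi_a\le0\}\cap\{\xi_b\ge-1/z\}$ has probability at least $1/4-\bar\Phi(1)>0$. At any of its points, $\xi_a-\xi_b\le1/z$. Hence $\xi_a-\xi_b\le\gamma+1/z$ throughout $\mathcal G$.

On $\mathcal G$, therefore, $\xi_a>1$ implies $\xi_b>1-\gamma-1/z$. Apply (F1) to $X_b$ and sum over the classes. ∎

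### C.3 Proof of Lemma A.3

**Step 1.** Let $f_i$ be convex even functions on $\mathbb R$ with second derivative measures $\nu_i$. Put $b_i=\nu_i([-1,1])$, $h=\|b\|_R$ and $X=\sum_if_i(G_i)$. We claim that
$$
\mathbb P(|X-x|\ge h/20)\ge c\qquad\text{for every real }x. \tag{C.1}
$$
We may assume $h>0$. Let $f_i^0(y)=\frac12\int_{[-1,1]}|y-r|\,\nu_i(dr)$ and $X_0=\sum_if_i^0(G_i)$. Then $X_0$ is a summand of $X$.

Each $f_i^0$ is $(b_i/2)$-Lipschitz, so its Gaussian variance is at most $b_i^2/4$. It is even, so its Hermite expansion has no linear term. Mehler's formula gives $\operatorname{Var}X_0\le h^2/4$, and hence $\|X_0-m(X_0)\|_{L^2}\le h$.

The quadratic form $V=\sum_jb_j(G_j^2-1)$ has $\mathbb EV^2=2h^2$ and $\mathbb EV^4\le15(\mathbb EV^2)^2\le(3h)^4$. Mehler's formula and two integrations by parts give
$$
\mathbb E[(X_0-m(X_0))V]=\sum_{i,j}R_{ij}^2b_j\int_{[-1,1]}\phi\,d\nu_i\ge\phi(1)h^2 .
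$$
Let $\pi=\mathbb P(|X_0-m(X_0)|>h/10)$. By Hölder's inequality, the left side is at most $(\sqrt2/10+3\pi^{1/4})h^2$. Since $\phi(1)>0.24$, we get $\pi\ge c$.

So there are $x_1<x_2$ with $x_2-x_1=h/10$ such that $\mathbb P(X_0\le x_1)\ge c$ and $\mathbb P(X_0\ge x_2)\ge c$. Let $m_1=m(X-X_0)$. By (F2), both $\mathbb P(X\le x_1+m_1)$ and $\mathbb P(X\ge x_2+m_1)$ are at least $c/2$. This proves (C.1).

**Step 2.** Let $G'$ be an independent copy of $G$. Put $\varepsilon=24w=1/(4U)$, $y=\sqrt{1-\varepsilon^2}\,G$ and $G^\pm=y\pm\varepsilon G'$. Each of $G^\pm$ has the law of $G$. Given $G$, we have $X_\mu(G^+)+X_\mu(G^-)=\sum_if_i(G_i')$, with the convex even functions
$$
f_i(x)=\int\big[(|y_i+\varepsilon x|-v)_++(|y_i-\varepsilon x|-v)_+\big]\,\mu(dv).
$$
If $\operatorname{dist}(|G_i|,I)\le2w$ and $v\in I$, then $\big||y_i|-v\big|\le3w+2U\varepsilon^2\le\varepsilon$. Each of the two terms in the integrand then has a slope jump of at least $\varepsilon$ in $[-1,1]$. Thus $h\ge2\varepsilon\mu(I)h_I$.

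If $w\mu(I)h_I>\sigma(X_\mu)$, then (C.1) shows that the event
$$
|X_\mu(G^+)+X_\mu(G^-)-2m(X_\mu)|>2\sigma(X_\mu)
$$
has conditional probability at least $c$. By (F1), its unconditional probability is at most $4t$. ∎

### C.4 Proof of Lemma A.4

Define $k_1$ and $k_2$ by
$$
k_1(x)\phi(x)=-\int_{-\infty}^xf\phi,\qquad k_2(x)\phi(x)=-\int_{-\infty}^xk_1\phi .
$$
Then $f=xk_1-k_1'$ and $k_1=xk_2-k_2'$. By the two moment conditions, both functions vanish for $|x|\notin I$. On $I$ we have $xw\le1$, so $\phi$ varies by a bounded factor there. Hence
$$
|k_1|\le Cw,\qquad|k_1'|\le C,\qquad|k_2|\le Cw^2,\qquad|k_2'|\le Cw .
$$
Put $V_1=\sum_ik_1(G_i)a_i$ and $V_2=\sum_ik_2(G_i)\,a_i\otimes a_i$. Since $|a_i|=1$, we have $\delta V_2=V_1$ and $\delta V_1=\sum_if(G_i)$.

We may assume that $\{h_I\le H\}$ is nonempty. Let $\varrho(g)$ be the Euclidean distance to this set, and define the $(1/w)$-Lipschitz cutoffs
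$$
\chi_1=(1-\varrho/w)_+,\qquad\chi_2=\min\{1,(2-\varrho/w)_+\}.
$$
Each $G_i$ is $1$-Lipschitz in $g$. So $\|(1\{|G_i|\in I\})_i\|_R\le H$ wherever $\varrho<2w$. On that set, (A.2) gives
$$
|V_2|\le Cw^2H,\qquad|\nabla V_2|\le CwH,\qquad|\nabla V_1|\le CH .
$$

Apply (F3) to $\chi_2V_2$. Since $\delta(\chi_2V_2)=V_1$ on $\{\varrho<w\}$, we obtain $\|1\{\varrho<w\}V_1\|_{L^r}\le C_rwH$. It follows that
$$
\|\chi_1V_1\|_{L^r}+\|\nabla(\chi_1V_1)\|_{L^r}\le C_rH .
$$
Now apply (F3) to $\chi_1V_1$. Almost everywhere on $\{h_I\le H\}$ we have $\chi_1=1$ and $\nabla\chi_1=0$, so $\delta(\chi_1V_1)=\sum_if(G_i)$ there. ∎

### C.5 Proof of Lemma A.5

**Step 1: decomposition.** Let $H$ be the infimum of $\sigma(X_\mu)/(w\mu(I))$ over nonzero finite positive measures on $I$. By Lemma A.3 and monotone convergence, $\mathbb P(h_I>H)\le Ct$.

Let $e_0,e_1$ be an orthonormal basis of the affine functions in $L^2(I,\phi)$. For $v\in I$, define the projection residual
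$$
r_v(x)=1\{|x|\in I\}\Big[(|x|-v)_+-\sum_{j=0}^1e_j(|x|)\int_I(y-v)_+e_j(y)\phi(y)\,dy\Big].
$$
Put $E_v=\sum_ir_v(G_i)$ and $A_v=S_v-E_v$. Every $A_v$ lies in the span of the four functions
$$
\sum_i|G_i|^j1\{|G_i|\in I\},\qquad\sum_i|G_i|^j1\{|G_i|>a+w\}\qquad(j=0,1).
$$
Differentiating twice in $v$ shows that $\partial_v^2A_v/\phi(v)$ is affine in $v$ for each fixed $g$. Also $E_a=0$.

The function $\partial_vr_v$ is bounded by $C$ and satisfies the other hypotheses of Lemma A.4. Let $Z^2=w^{-1}\int_I(\partial_vE_v)^2\,dv$. Lemma A.4 with $r=1/\eta$ and Minkowski's inequality give $\|Z\,1\{h_I\le H\}\|_{L^r}\le C_\eta H$. Since $K^{-r}=t$, the event $\mathcal G_0=\{Z\le KH\}$ is good. On $\mathcal G_0$, the Cauchy–Schwarz inequality gives
$$
|E_v-E_{v'}|\le KH\sqrt{w|v-v'|},\qquad|E_v|\le KHw. \tag{C.2}
$$

**Step 2: part (a).** For the measures in question, $\kappa:=wH\mu(I)\le2$. By (A.1), their masses are bounded. So the functions $A_\mu=\int A_v\,d\mu$ form a bounded set, whose span has dimension at most four.

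As in the construction of an Auerbach basis, choose a basis $(A_{\mu_j})$ from this set whose absolute determinant is at least half the supremum. By Cramer's rule, each $A_\mu$ equals $\sum_j\beta_jA_{\mu_j}$ with $|\beta_j|\le2$. Let
$$
\mathcal G=\mathcal G_0\cap\bigcap_j\{|X_{\mu_j}-m(X_{\mu_j})|\le2\}.
$$
This event is good by (F1), and $\operatorname{osc}_{\mathcal G}A_{\mu_j}\le CK$ by (C.2).

The normalized measure $\mu/\mu(I)$ is the law of $\max(u,T_p)$. Here $T_p=\max(a,bV^{1/(p-1)})$, with $V$ uniform on $(0,1)$ and $T_1=a$. Since $T_p$ increases with $p$,
$$
\mathbb E|\max(u,T_p)-\max(u',T_{p'})|\le|u-u'|+|\mathbb ET_p-\mathbb ET_{p'}| .
$$
Partition the ranges of the $\beta_j$ and of $\kappa$ into intervals of length $c\eta/K$. Partition the ranges of $u$ and $\mathbb ET_p$ into intervals of length $c\eta^2w/K^2$. This gives at most $C_\eta K^9$ classes. By (C.2) and Jensen's inequality, each class has diameter at most $\eta$.

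**Step 3: part (b).** Cut the subinterval into eleven equal pieces, and let $I_1',\dots,I_6'$ be the odd-numbered ones. Each $\int_{I_j'}S_v\,dv$ is a summand of $X_\nu$. By Lemma A.1(a) and (F1), all six lie within $2\sigma(X_\nu)$ of their medians on a good event. Let $\mathcal G$ be its intersection with $\mathcal G_0$.

Put $\Theta=K\sigma(X_\nu)/(\lambda w)$. By (C.2) and the definition of $H$, we have $|E_v|\le\Theta$ on $\mathcal G$. For $g,\tilde g\in\mathcal G$, let $f(v)=A_v(g)-A_v(\tilde g)$. The average of $f$ over each $I_j'$ is at most $C\Theta$ in absolute value. So each $I_j'$ contains a point where $|f|\le C\Theta$.

Apply the mean value theorem to the first three and to the last three of these points. This gives two points, at least $\lambda w/11$ apart, where $|f''|\le C\Theta/(\lambda w)^2$. It also gives a point where $|f'|\le C\Theta/(\lambda w)$. Since $f''/\phi$ is affine and $\phi$ varies by a bounded factor on $I$, we have $|f''|\le C\Theta\lambda^{-3}w^{-2}$ on $I$. Integrating twice gives $|f|\le C\Theta\lambda^{-3}$ on $I$, which proves the claim. ∎

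### C.6 Proof of Lemma A.6

Put $\theta=(p-p_0)\ell_J\in[0,1]$. Expanding the exponential gives
$$
Y_{J,p}=\sum_{k\ge0}\frac{\theta^k}{k!}Y^{(k)},\qquad
Y^{(k)}=\int_JS_v\Big(\frac v{v_J}\Big)^{p_0-2}\Big(\frac{\log(v/v_J)}{\ell_J}\Big)^k\,dv .
$$
Each $Y^{(k)}$ is a summand of $Y^{(0)}=Y_{J,p_0}$. Let $\mathcal G$ be the event that
$$
|Y^{(k)}-m(Y^{(k)})|\le(2+2k)\,\sigma(Y_{J,p_0})\qquad\text{for all }k\ge0.
$$
By (F1) and Lemma A.1(a), $\mathbb P(\mathcal G^c)\le2t+2\sum_{k\ge1}\bar\Phi(kz_{2t})\le Ct$. Both bounds now follow by summing the series and using $|\theta^k-\theta'^k|\le k|\theta-\theta'|$. ∎
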